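\documentclass[runningheads]{llncs}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{url}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newcommand{\BDD}{\textsc{bdd}}
\newcommand{\BDDs}{\textsc{bdd}s}
\newcommand{\Qed}{\ensuremath{\hfill\square}}
\newcommand{\head}[1]{\par\medskip\noindent\textbf{#1}\ }

\title{Binary Decision Diagrams:\\ from Valid Spines to Lower Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{From Valid Spines to Lower Bounds}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
The spine of a reduced ordered binary decision diagram is its depth-first
spanning tree. Cl\'ement and Genitrini count the diagrams over $k$ variables
in $2^{3k^2/2+O(k)}$ operations by decomposing spines at the root. They ask
which trees are spines, and how to list only those. We characterize the
shapes of spines by inequalities on nested square roots, and we list the
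spines of a given size with polynomial delay. We then determine how far
decompositions of spines can be improved, modelling them as arithmetic
circuits with one monomial per spine. For decompositions at the root, the
constant $3/2$ can be lowered to $\omega/2$ and no further, where $\omega$
is the exponent of matrix multiplication. If any fixed hierarchy of
positions may be used, the best constant is $1/2$. If the number of diagrams
per spine is ignored, the best constant for arbitrary monotone circuits is
$1/8$. Finally, deciding whether a partially labelled tree extends to a
spine is NP-complete, and its time complexity is $2^{\Theta(k^2)}$ under the
Exponential Time Hypothesis.
\end{abstract}

\section{Introduction}

Once the variables are ordered, a Boolean function has a unique reduced
ordered binary decision diagram, here simply called a
\BDD~\cite{Bryant86,Knuth11}. A depth-first search splits this graph into a
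tree, its \emph{spine}, and a set of pointers to nodes seen earlier.
Spanning trees are used to compress \BDDs~\cite{HRT08}, and they are the
natural way to apply the recursive methods of tree enumeration to these
graphs.

Cl\'ement and Genitrini~\cite{CG20} follow this route. They give a product
formula for the number of \BDDs\ with a given spine, its \emph{weight}. They
then sum the weights by splitting each spine into its root and two subtrees.
Every subtree carries a context, which records how many earlier nodes lie on
each level. For $k$ variables the computation takes $2^{3k^2/2+O(k)}$
arithmetic operations. Their paper leaves two questions open: to
characterize the \emph{valid} trees, those of positive weight, and to
enumerate them without going through the invalid ones. In a later
paper~\cite{CG23} the same authors count \BDDs\ of size $n$ with $O(kn^4)$
operations, which is $2^{O(k)}$. That algorithm works level by level and
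forgets the spine. As far as we know the two questions have remained open,
and no lower bound explains whether an exponent of order $k^2$ is needed to
keep track of spines.

We first answer both questions. A tree whose nodes already carry variables
can be tested with the weight formula. For a bare binary tree there are
exponentially many labellings to consider, and we obtain a criterion in the
spirit of Kraft's inequality. A tree with all depths below $k$ is the shape
of a spine over $k$ variables if and only if
\[
\sqrt{a_{k-1}+\sqrt{a_{k-2}+\cdots+\sqrt{a_0+2}}}\;\le\;2
\]
for every way of cutting its postorder into $k$ blocks, where $a_j$ counts
the nodes of depth at least $j$ in block $j$. The criterion can be tested in
polynomial time. If the variables of some nodes are prescribed, the problem
becomes NP-complete, and under the Exponential Time Hypothesis
(\textsc{eth}) no algorithm solves it in time $2^{o(k^2)}$.

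We then prove unconditional lower bounds for decompositions of spines, with
matching constructions. A decomposition is modelled as an arithmetic circuit
whose output has one monomial for each spine. Its least possible size is
$2^{(c+o(1))k^2}$, with the following constants.
\begin{center}
\begin{tabular}{l@{\quad}l@{\quad}c}
\hline
Output & Circuits allowed & $c$\\
\hline
spines with weights & splitting at the root, subtraction allowed & $\omega/2$\\
spines with weights & any fixed hierarchy, subtraction allowed & $1/2$\\
spines, weights ignored & all monotone circuits & $1/8$\\
\hline
\end{tabular}
\end{center}
The first line is the setting of~\cite{CG20}. The constant $3/2$ found there
is that of the schoolbook matrix product, and improving it in this setting
is equivalent to multiplying matrices faster. The second line shows that
inclusion--exclusion along a fixed hierarchy cannot reach the cost
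of~\cite{CG23} while keeping the spines apart. The third shows that validity
alone forces an exponent of order $k^2$ on every specification by unions and
products. These are not lower bounds for computing the mere number of \BDDs.

Section~\ref{sec:context} rewrites the weight formula in terms of counters.
Section~\ref{sec:valid} treats the characterization, the generation and the
completion of valid trees. Section~\ref{sec:decompo} establishes the three
lines of the table.

\section{Spines as constrained trees}
\label{sec:context}

A \BDD\ over $k$ variables is a rooted directed acyclic graph with two sinks
of index $0$ and with decision nodes of indices in $\{1,\dots,k\}$, all
reachable from the root. Each decision node has a low and a high child, which
are distinct and of smaller index. No two nodes of the same index have the
same ordered pair of children. The \emph{spine} is the tree of a depth-first
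search that explores low edges first, with the sinks removed and the indices
kept.

\begin{definition}[Shape, $k$-tree, weight]
A \emph{shape} is a nonempty binary tree in which each node may have a low
child, a high child, both or neither. A \emph{$k$-tree} is a shape with
indices $I(v)\in\{1,\dots,k\}$ that decrease strictly from parent to child.
Its \emph{weight} $W(T)$ is the number of \BDDs\ with spine $T$. It is
\emph{valid} if $W(T)>0$.
\end{definition}

The size of a tree is its number of nodes, and the root has depth $0$. A
node of depth $d$ has index at most $k-d$. Nodes of equal index are
incomparable, so at most $2^{k-i}$ nodes have index $i$, and the size is
less than $2^k$. In~\cite{CG20} the root has index exactly $k$. This makes
no difference to our results: raising the index of the root preserves the
weight, and the trees used in our lower bounds have root index $k$.

\head{Counters}
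Let $v_1,\dots,v_n$ be the nodes in postorder; we say that $v_t$ is
\emph{finished} at time $t$. The \emph{counters} are
\[
y_i(t)=2+\bigl|\{s\le t : I(v_s)\le i\}\bigr|,\qquad 0\le i\le k.
\]
We omit $t$ when it is clear. Level $i\ge1$ is \emph{full} when
$y_i\ge y_{i-1}^2$. A leaf $v_t$ \emph{fits} if level $I(v_t)$ is not full
at time $t-1$. For a node $v=v_t$ of index $i$, whose subtree is preceded by
$t'$ nodes in postorder, put
\[
w(v)=\begin{cases}
1 & \text{if $v$ has two children,}\\
y_{i-1}(t') & \text{if $v$ has only a high child,}\\
y_{i-1}(t-1)-1 & \text{if $v$ has only a low child,}\\
y_{i-1}(t-1)^2-y_i(t-1) & \text{if $v$ is a leaf.}
\end{cases}
\]
These are the factors used in Algorithm~1 of~\cite{CG20}, and the next
statement is essentially due to that paper. We include a proof because of
the change of notation.

\begin{proposition}\label{prop:weight}
Every $k$-tree satisfies $W(T)=\prod_v w(v)$, and it is valid if and only if
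all its leaves fit. If the leaves among $v_1,\dots,v_t$ fit, then
\begin{equation}\label{eq:square}
y_i(t)\le y_{i-1}(t)^2\qquad(1\le i\le k).
\end{equation}
\end{proposition}

\begin{proof}
The search tree is $T$ exactly when each missing edge leads to a sink, or to
a node of smaller index that is already finished when the edge is examined.
Choose the missing edges node by node, in postorder. Let $v$ have index $i$.
Earlier nodes of index $i$ were finished before $v$ was entered, and so were
their children. Hence, if $v$ has a child in $T$, it cannot duplicate one of
them, and there are $w(v)$ choices. If $v$ is a leaf, there are
$y_{i-1}(y_{i-1}-1)$ ordered pairs of distinct targets, of which
$y_i-y_{i-1}$ are taken. This leaves $w(v)$ choices again.

Thus the first nonpositive factor, if there is one, is zero and belongs to a
leaf that does not fit. This proves the first sentence. If choices have been
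made for $v_1,\dots,v_t$, the nodes of index $i$ among them have distinct
pairs of children. So $y_i-y_{i-1}\le y_{i-1}(y_{i-1}-1)$, which
is~\eqref{eq:square}. \Qed
\end{proof}

When~\eqref{eq:square} holds we have $y_i\le2^{2^i}$, with equality exactly
when the levels $1,\dots,i$ are all full.

\head{Frames and bases}
All our hard instances are assembled from two constructions.

\begin{definition}[Frame]
Take a nonempty list of at most $2^h$ trees with indices at most $j$, called
\emph{pieces}. To \emph{frame} it above level $j$ with height $h$, place the
pieces in order at the leftmost positions of depth $h$ and add their
ancestors. An ancestor of depth $d$ gets index $j+h-d$.
\end{definition}

The added nodes are not leaves and do not change $y_0,\dots,y_j$. So the
validity of a framed list can be checked by reading the pieces one after the
other.

\begin{definition}[Base]
For $M\ge3$, the \emph{base of order $M$} is a list of $M-2$ leaves. The
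$t$-th leaf has the least index $i$ such that $2^{2^i}\ge t+2$.
\end{definition}

When a base is read first, all its leaves fit: just before the $t$-th one we
have $y_{i-1}=2^{2^{i-1}}$ and $y_i=t+1<2^{2^i}$. If $2^{2^\beta}\ge M$, its
indices are at most $\beta$ and it brings $y_\beta$ to $M$.

\section{Characterizing and generating valid trees}
\label{sec:valid}

\subsubsection*{Shapes of spines}
A \emph{cut} of a shape is a division of its postorder into consecutive,
possibly empty, blocks $B_0,\dots,B_{k-1}$. Let $a_j$ be the number of nodes
of $B_j$ of depth at least $j$, and define
\[
z_0=2,\qquad z_{j+1}=\sqrt{z_j+a_j}.
\]
The \emph{value} of the cut is $z_k$.

\begin{algorithm}[ht]
\caption{Greedy indexing of a shape whose depths are less than $k$.}
\label{algo:greedy}
\begin{algorithmic}
\For{each node $v$ in postorder, of depth $d$}
  \If{$v$ is not a leaf}
    \State $I(v)\gets k-d$
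  \ElsIf{some level in $\{1,\dots,k-d\}$ is not full}
    \State $I(v)\gets$ the largest such level
  \Else
    \State \textbf{fail}
  \EndIf
  \State update the counters
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:shape}
For a shape of size $n$ whose depths are less than $k$, the following are
equivalent:
\begin{itemize}
\item[(i)] it is the shape of the spine of a \BDD\ over $k$ variables;
\item[(ii)] every cut has value at most $2$;
\item[(iii)] Algorithm~\ref{algo:greedy}, which takes $O(nk)$ steps, does
not fail.
\end{itemize}
\end{theorem}

\begin{proof}
A successful run produces a $k$-tree whose leaves fit, so (iii) implies (i).

Assume (i), and let $t_j$ be the number of nodes before $B_j$, with $t_k=n$.
We show that $y_{k-j}(t_j)\ge z_j$. This holds for $j=0$. Nodes of depth at
least $j$ have index at most $k-j$, so $y_{k-j}(t_{j+1})\ge z_j+a_j$.
Then~\eqref{eq:square} gives $y_{k-j-1}(t_{j+1})\ge z_{j+1}$. At the end we
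get $2=y_0\ge z_k$, which is (ii).

It remains to extract a cut of value greater than $2$ from a failed run.
Give index $0$ to the leaf on which the run fails, so that $y_0$ becomes
$3$. For $0\le j\le k$, let $Z_j(t)$ be the maximum of $z_j+a_j$ over all
divisions of $v_1,\dots,v_t$ into blocks $B_0,\dots,B_j$. Appending $v_t$ to
the last block shows that $Z_j(t)\ge Z_j(t-1)$, and that
$Z_j(t)\ge Z_j(t-1)+1$ if $v_t$ has depth at least $j$. Taking the last
block empty shows that $Z_j(t)\ge\sqrt{Z_{j-1}(t)}$. We claim that,
throughout the run,
\[
Z_j(t)>y_{k-j}(t)-1.
\]
For $t=0$ this reads $Z_j(0)>1$, which is true. We use induction on $t$, and
then on $j$. Let $v_t$ have depth $d$ and receive index $g$. If $j\le d$,
the right side grows by one and the left side by at least one. If $j>k-g$,
the right side does not change. Otherwise $i=k-j+1$ satisfies $g<i\le k-d$,
so the algorithm found level $i$ full. Therefore
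\[
Z_j(t)^2\ge Z_{j-1}(t)>y_i(t)-1=y_i(t-1)\ge y_{i-1}(t-1)^2
=\bigl(y_{k-j}(t)-1\bigr)^2 ,
\]
and the claim follows.

At the time of failure the claim gives $Z_k(t)>2$. No node has depth $k$, so
$a_k=0$, and some prefix of the postorder has a division into
$B_0,\dots,B_{k-1}$ with $z_k>2$. Appending the remaining nodes to $B_{k-1}$
does not decrease $z_k$. \Qed
\end{proof}

For example, take the complete tree with seven nodes and give two children
to its rightmost leaf. For $k=4$ it has a cut with
$(a_0,a_1,a_2,a_3)=(0,0,3,2)$, whose value exceeds $2$. So it is not the
shape of a spine over four variables, whereas Algorithm~\ref{algo:greedy}
accepts its mirror image.

\subsubsection*{Generating valid trees}
We build a $k$-tree in depth-first order. A \emph{slot} is the position of
the root, or of a child of a node already created. Its \emph{bound} is $k$
for the root, and otherwise the index of the parent minus one. A
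\emph{decision} either leaves the current slot empty or creates there a node
whose index is at most the bound. The root slot is never left empty. A tree
of size $n$ corresponds to a sequence of $2n+1$ decisions.

\begin{theorem}\label{thm:delay}
The valid $k$-trees of size $n$ can be listed without repetition, with
$O(n^2k^2)$ steps before the first output, between two outputs and after the
last one.
\end{theorem}

\begin{proof}
Call a sequence of decisions a \emph{draft} if every finished leaf fits, and
if a node of index $i$ is created only when $y_i<2^{2^i}$. Both conditions
are necessary for the sequence to extend to a valid tree. The second one is
checked by looking for a level at most $i$ that is not full. We show how to
test in $O(nk)$ steps whether a draft with $n-m$ nodes extends to a valid
tree of size $n$. Backtracking guided by this test, as in~\cite{RT75},
proves the theorem, since each decision has at most $k+1$ options.

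If $m=0$, leave all remaining slots empty and check the result. Otherwise
consider the \emph{eager} completion: at a slot of bound $b$, create a node
of index $b$ if $y_b<2^{2^b}$, and leave the slot empty if not. This
completion is valid. Indeed, when it finishes a leaf of index $i$, it has
just left a slot of bound $i-1$ empty, so $y_{i-1}=2^{2^{i-1}}$. The counters
have not changed since the leaf was created, so $y_i<2^{2^i}$ and the leaf
fits.

It is also a largest valid completion. Let $\theta\ge0$ be the largest level
with $y_\theta=2^{2^\theta}$ at the end. No valid tree has more nodes of
index at most $\theta$. Each undecided slot of the draft with bound
$b>\theta$ has received a subtree with $2^{b-\theta}-1$ nodes of index
greater than $\theta$, which is the maximum possible.

So the eager completion must create at least $m$ nodes for the test to
succeed. Suppose it does. Replace the $m$-th new node by a leaf on a level
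that is not full and is within the bound, and leave all later slots empty.
The other unfinished nodes are ancestors of this leaf, so no further leaf
arises, and the tree is valid. The test therefore consists in running the
eager completion until its $m$-th creation. \Qed
\end{proof}

\subsubsection*{Completing a partial indexing}
Validity depends on much less than the whole list of counters.

\begin{proposition}\label{prop:graph}
In time $2^{k^2/8+O(k)}$ one can build an acyclic graph, with edges labelled
by decisions, whose paths from the source to a final vertex are in bijection
with the valid $k$-trees.
\end{proposition}

\begin{proof}
Call level $i\ge1$ \emph{live} when $(y_{i-1}-1)^2\le2^{k-i}$. A full level
is live, because it satisfies $y_{i-1}(y_{i-1}-1)\le y_i-y_{i-1}\le2^{k-i}$.
The live levels form an interval $\{1,\dots,\ell\}$, and $\ell$ never
increases with time. The \emph{summary} $(y_1,\dots,y_\ell)$ therefore tells
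whether a leaf fits, and it can be updated from the index of the node being
finished. For $i<\ell$ we have $2\le y_i\le1+2^{(k-\ell)/2}$, so the number
of summaries is at most
\[
\sum_{\ell=1}^k 2^{(\ell-1)(k-\ell)/2}\,2^k\le k\,2^{k^2/8+k}.
\]
A vertex of the graph records the summary, the current slot, the set of
indices of its ancestors, and whether its parent already has a child. The
last three items take $2^{O(k)}$ values. We keep the decisions that do not
finish a leaf on a full level. A vertex is final when no slot remains. \Qed
\end{proof}

Recording the size as well costs a factor $2^k$. Counting paths then lets us
count, unrank and uniformly sample the valid trees of each size within the
same bound.

The \emph{completion problem} is the following: given $k$, a shape of size
$n$ and the indices of some of its nodes, can the other indices be chosen so
as to obtain a valid $k$-tree? We use the fact~\cite{IPZ01} that, under
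\textsc{eth}, the satisfiability of a 3-\textsc{cnf} formula with $N$
variables and clauses in total cannot be decided in time $2^{o(N)}$.

\begin{theorem}\label{thm:eth}
The completion problem is NP-complete. It can be solved in time
$2^{k^2/8+O(k)}n$. Under \textsc{eth} it cannot be solved in time
$2^{o(k^2)}n^{O(1)}$.
\end{theorem}

The closest results we know concern the NP-hardness of scheduling forests of
unit tasks~\cite{GJTY83,Mayr81}. In our problem the level capacities are not
part of the input, and must be enforced through~\eqref{eq:square}.

\begin{proof}
Membership in NP follows from Proposition~\ref{prop:weight}. For the upper
bound, search the graph of Proposition~\ref{prop:graph} along the decisions
that agree with the input. We now reduce from 3-\textsc{sat}.

\emph{Encoding by sums.}
As in the usual reduction to one-in-three
satisfiability~\cite{Schaefer78}, replace each clause
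$\lambda_1\vee\lambda_2\vee\lambda_3$ by the three sets
$\{\bar\lambda_1,\xi_1,\xi_2\}$, $\{\lambda_2,\xi_2,\xi_3\}$ and
$\{\bar\lambda_3,\xi_3,\xi_4\}$, with four fresh variables. Let $s$ be the
resulting number of variables, and add the set $\{\xi,\bar\xi\}$ for each of
them. This gives $m=O(N)$ sets. The formula is satisfiable if and only if
some selection of literals meets every set exactly once. Such a selection
has $s$ elements.

Split the sets into $g$ groups of at most $b$ sets, and put $B=4^b$. For a
literal $\lambda$, let $x_{\lambda,r}<B$ be the integer whose digits in base
$4$ indicate the sets of group $r$ that contain $\lambda$. Let $x_r^*$ have
the digit $1$ for every set of that group. Each set has at most three
elements, so there are no carries. A selection is thus correct if and only
if $\sum_\lambda x_{\lambda,r}=x_r^*$ for all $r$.

\emph{One tree per literal.}
Put $L=(g+2)B$ and $h=2b+g+3$. Let $S_\lambda$ be a shape with all its
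leaves at depth $h$, whose numbers of nodes at depths $0,\dots,h$ are
\[
1,\,2,\,4,\dots,2B,\qquad
2B+x_{\lambda,1},\ \dots,\ (g+1)B+x_{\lambda,g},\qquad L,\ L.
\]
It exists because each term lies between the previous one and its double.
Let $M=2sL$ and $\gamma=1+\lceil\log_2\log_2M\rceil$. Prescribe the index
$\gamma$ for the leaves of $S_\lambda$, and give its root a parent of
prescribed index $\gamma+h+2$. A node of $S_\lambda$ of depth $d<h$ then has
index $\gamma+h-d$ or $\gamma+h-d+1$. Call it \emph{lowered} in the first
case. The only restriction is that the non-leaf children of a lowered node
are lowered.

Let $\ell_d$ be the number of lowered nodes of depth $d$ in all the
$S_\lambda$ together. Define the target $(\ell_0^*,\dots,\ell_{h-1}^*)$ as
\[
s,\,2s,\,4s,\dots,2Bs,\qquad
2Bs+x_1^*,\ \dots,\ (g+1)Bs+x_g^*,\qquad sL.
\]
Lowering entirely the trees of a correct selection gives $\ell=\ell^*$.
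Conversely, suppose $\ell=\ell^*$. Then $s$ roots are lowered, and their
trees account for all $sL$ lowered nodes of depth $h-1$. A lowered node in
another tree would produce one more. So these $s$ trees contain all the
lowered nodes, and they form a correct selection.

\emph{Forcing the target.}
List the base of order $M$, then the $2s$ trees with their parents. Their
leaves fit, since $y_{\gamma-1}=M$ and $y_\gamma$ only grows to $2M\le M^2$.
From now on $y$ denotes the counters at the end of this list. Then
$y_\gamma$ and $y_{\gamma+h+1}$ do not depend on the choices made, and
\[
y_{\gamma+h-d}=M+n_{>d}+\ell_d\qquad(0\le d<h),
\]
where $n_{>d}$ counts the nodes of depth greater than $d$ in the
$S_\lambda$. Let $y^*$ be given by the same expressions with $\ell^*$ in
place of $\ell$. For $\gamma<i\le\gamma+h+1$ put
$a_i=(y_{i-1}^*)^2-y_i^*$. This is nonnegative, since $y_{i-1}^*\ge2M$ and
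$y_i^*-y_{i-1}^*\le2M$. Append $a_i$ leaves of prescribed index $i$, for $i$
\emph{decreasing} from $\gamma+h+1$ to $\gamma+1$. Frame the whole list above
level $\gamma+h+2$ with the least possible height. Prescribe the indices of
the frame, and let $k$ be the index of its root.

The leaves appended on levels above $i$ change neither $y_i$ nor $y_{i-1}$.
So an indexing is valid if and only if $y_i+a_i\le y_{i-1}^2$ for all these
$i$, that is,
\[
y_i-y_i^*\le y_{i-1}^2-(y_{i-1}^*)^2\qquad(\gamma<i\le\gamma+h+1).
\]
These inequalities hold if $y=y^*$. Conversely, assume that they hold. Since
$y_\gamma=y_\gamma^*$, the first nonzero difference $y_i-y_i^*$ would be
negative, and then so would all later ones. But
$y_{\gamma+h+1}=y^*_{\gamma+h+1}$. Hence the indexing is valid exactly when
$\ell=\ell^*$.

The instance has size $O(h^3M^2)=2^{O(b)}m^{O(1)}$, and $k=O(b+g+\log m)$.
With $b=1$ and $g=m$ the reduction is polynomial. With
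$b=g=\lceil\sqrt m\,\rceil$ we get $k=O(\sqrt N)$ and size $2^{O(\sqrt N)}$,
which gives the bound under \textsc{eth}. \Qed
\end{proof}

\section{Complexity of recursive decompositions}
\label{sec:decompo}

The \emph{address} of a node is the binary word, of length less than $k$,
that describes its path from the root. Take a variable $X_{u,i}$ for each
address $u$ and index $i$. Encode a $k$-tree by the monomial
$X^T=\prod_{u\in T}X_{u,I(u)}$, and define the \emph{spine polynomial}
\[
P_k=\sum_T W(T)\,X^T .
\]
A \emph{circuit} has variables and complex constants as inputs, and binary
sums and products as its other gates. Its size is its number of gates. It is
\emph{monotone} if its constants are positive reals.

\begin{definition}[Hierarchy]
A \emph{hierarchy} is a family of sets obtained by splitting the set of all
addresses in two, recursively, down to singletons. The \emph{scope} of a
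gate is the smallest set of the hierarchy containing the addresses of all
variables below that gate; it is empty if there are none. A circuit
\emph{respects} the hierarchy if the two arguments of each product have
disjoint scopes.

Let $A_u$ be the set of addresses that have $u$ as a prefix. The \emph{root
hierarchy} splits $A_u$ into $\{u\}$ and $A_{u0}\cup A_{u1}$, and the latter
into $A_{u0}$ and $A_{u1}$.
\end{definition}

Hierarchies are the vtrees of knowledge compilation~\cite{PD08}. Consider a
recursion that expresses classes of trees as linear combinations of terms of
the form (root, low class, high class). Copying each class at each address
turns it into a circuit that respects the root hierarchy. This multiplies
its size by at most $2^k$, which does not affect the constants below. The
algorithm of~\cite{CG20} is of this kind, and so is any variant of it with
other contexts or with inclusion--exclusion. The encoding by addresses is
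not in itself costly: the set of \emph{all} $k$-trees has a monotone circuit
of size $O(k2^k)$.

In the lower bounds $k$ is large and $\beta=\lceil\log_2k\rceil$. A base of
order at most $2^k$ thus has indices at most $\beta$.

\subsubsection*{Decomposing the set of valid trees}
We first ignore the weights, and put no restriction on the products.

\begin{theorem}\label{thm:eighth}
The polynomial $\sum_{T\text{ valid}}X^T$ has a monotone circuit of size
$2^{k^2/8+O(k)}$. Every monotone circuit whose output has the same monomials,
with any positive coefficients, has size at least $2^{k^2/8-O(k\log k)}$.
\end{theorem}

\begin{proof}
For the upper bound, attach to each vertex of the graph of
Proposition~\ref{prop:graph} the sum of the monomials of the paths that
reach it. Each edge costs at most one product and one sum. We turn to the
lower bound.

\emph{A family of tight trees.}
Let $j=\lfloor k/2\rfloor-1$ and $M=\lfloor2^{k/4}/k\rfloor$. List the base
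of order $M$, followed by $M$ \emph{data leaves} with arbitrary indices in
$\{\beta+1,\dots,j+1\}$. At this point $M\le y_i\le2M$ for
$\beta\le i\le j+1$. Using these values, put
$a_i=y_{i-1}^2-y_i\in[0,4M^2]$. For $i$ decreasing from $j$ to $\beta+1$,
append a \emph{block} of $4M^2$ leaves. The first $a_i$ have index $i$ and
the others have index $j+1$. There are at most $5kM^2-2\le2^{k-j-1}$ leaves.
Frame them above level $j+1$ with height $k-j-1$.

The resulting $k$-trees form a family $\mathcal F$. They share one shape and
are determined by their data leaves. They are all valid. The data leaves fit
because $2M\le M^2$. The leaves of index $i$ in block $i$ fit by the choice
of $a_i$. The block leaves of index $j+1$ come after $y_j$ has reached at
least $M^2$, and $y_{j+1}\le5kM^2<M^4$ at all times.

\emph{Exchanging parts of trees.}
This step is the standard rectangle argument~\cite{JS82,BCMS16}. A
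\emph{parse tree} unfolds the circuit from the output, keeping one argument
of each sum and both arguments of each product. As nothing cancels, the
monomials of the output are those of the parse trees. For a gate $g$, let
$V_g$ be the set of addresses occurring in its monomials. Suppose that a
parse tree of $X^T$ contains $g$, and write $X^T=\mu\nu$, where $\mu$ is the
contribution of this occurrence of $g$. We then say that $T$ \emph{passes
through} $g$. For every monomial $\mu'$ of $g$, the product $\mu'\nu$ occurs
in the output. No output monomial uses an address twice, so $\nu$ avoids
$V_g$, and $\mu$ is the part of $X^T$ on $V_g$. Consequently, if $T$ and
$T'$ both pass through $g$, the tree that agrees with $T$ on $V_g$ and with
$T'$ elsewhere is valid.

Call $g$ \emph{balanced} if $V_g$ contains between $M/3$ and $2M/3$ data
addresses. Every $T\in\mathcal F$ passes through a balanced gate. To find
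one, descend a parse tree towards the argument that contributes more data
leaves, until their number is at most $2M/3$.

\emph{What one gate can cover.}
Fix a balanced gate $g$. For $T\in\mathcal F$, let $p_i$ and $q_i$ count the
data leaves of index at most $i$ inside and outside $V_g$. Let $\alpha_i$
and $\bar\alpha_i$ count the leaves of index $i$ of block $i$ inside and
outside $V_g$. Both $\alpha_i$ and $\bar\alpha_i$ are nondecreasing
functions of $a_i$. Let $T,T'\in\mathcal F$ pass through $g$, and use primes
for $T'$. Apply~\eqref{eq:square} to the mixed tree at the end of block $i$:
\begin{equation}\label{eq:mix}
M+p_i+\alpha_i+q_i'+\bar\alpha_i'\le(M+p_{i-1}+q_{i-1}')^2
\qquad(\beta<i\le j).
\end{equation}
Equality holds when $T=T'$. Add the inequalities for $(T,T')$ and $(T',T)$,
and subtract the equalities for $(T,T)$ and $(T',T')$. This gives
\begin{equation}\label{eq:anti}
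(p_{i-1}-p_{i-1}')(q_{i-1}-q_{i-1}')\le0\qquad(\beta<i\le j).
\end{equation}
Now let $\beta<i<j$, and suppose $(p_{i-1},q_{i-1})=(p'_{i-1},q'_{i-1})$.
The four instances of~\eqref{eq:mix} then have the same right side. It
follows that $p_i+\alpha_i=p_i'+\alpha_i'$ and
$q_i+\bar\alpha_i=q_i'+\bar\alpha_i'$. Hence
\[
(p_i-p_i')(q_i-q_i')=(\alpha_i-\alpha_i')(\bar\alpha_i-\bar\alpha_i')\ge0 .
\]
Together with~\eqref{eq:anti} for $i+1$, this shows that $p_i=p_i'$ or
$q_i=q_i'$. A set of points of the plane, any two of which share a
coordinate, lies on a horizontal or a vertical line. We have proved the
following, for $\beta<i<j$.
\begin{itemize}
\item[$(*)$] Among the trees of $\mathcal F$ that pass through $g$ and have
a given value of $(p_{i-1},q_{i-1})$, either $p_i$ is constant or $q_i$ is
constant.
\end{itemize}

\emph{A random tight tree.}
We index the data leaves in rounds $i=\beta+1,\dots,j$. In round $i$, draw
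$\theta$ uniformly in $[0,1/(6k)]$, and give index $i$ to each leaf still
unindexed, independently with probability $\theta$. The leaves left at the
end get index $j+1$. On average at most $M/12$ leaves are indexed during the
rounds. So the event $E$ that at most $M/6$ are indexed during the rounds
has probability at least $1/2$.

Condition on the rounds before $i$, and suppose that they indexed at most
$M/6$ leaves. Then at least $M/6$ unindexed leaves remain inside $V_g$, and
at least $M/6$ outside. On a side with $m$ such leaves, the probability that
round $i$ indexes a prescribed number $t$ of them is at most
\[
6k\int_0^1\binom mt\theta^t(1-\theta)^{m-t}\,d\theta
=\frac{6k}{m+1}\le\frac{36k}{M}.
\]
By $(*)$, the probability that $E$ holds and that the tree passes through
$g$ is at most $(36k/M)^{j-\beta-1}$. The number of balanced gates is
therefore at least
\[
\tfrac12\bigl(M/(36k)\bigr)^{j-\beta-1}=2^{k^2/8-O(k\log k)} .
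\]
This completes the proof. \Qed
\end{proof}

The proof uses only that the output contains $\mathcal F$ and consists of
valid trees. So the bound already holds for the valid trees of one suitable
size. Small \BDDs\ are no exception: with $M=k^2$ and
$j=k-1-\lceil\log_2(5k^5)\rceil$, the same proof gives the bound
$k^{k-o(k)}$ for the valid trees of some size $n\le5k^5$.

\subsubsection*{Writing and reading counters}
For the weighted problem we allow subtraction, and use ranks in the manner
of Nisan~\cite{Nisan91}. The following observation is standard.

\begin{proposition}\label{prop:rank}
Let a circuit of size $s$ respect a hierarchy in which $V$ splits into $V_0$
and $V_1$. Then its output is a sum of at most $s+1$ products $f_0f_1f_2$,
where the variables of $f_0$, $f_1$ and $f_2$ have their addresses in $V_0$,
in $V_1$ and outside $V$ respectively.
\end{proposition}

\begin{proof}
Let $G$ consist of the polynomial $1$ and of the polynomials of the form
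$f_0f_1$ computed by gates. Every gate with scope contained in $V$ computes
a linear combination of $G$. This is clear if the scope is smaller than $V$,
and it is preserved by sums. A product of scope $V$ either has a constant
argument or is itself of the form $f_0f_1$.

By induction, every gate computes a combination of $G$ whose coefficients
are polynomials in the variables outside $V$. Only the products with scope
not contained in $V$ need checking. Two disjoint sets of the hierarchy that
both meet $V$ are contained in $V$. So one argument of such a product has no
variable in $V$, and the induction goes through. \Qed
\end{proof}

We now construct subtrees that pass about $k^2/2$ bits to each other through
the weights. Put $r=2\beta+2$. Frame the base of order
$M=2^{\lceil k/2\rceil+1}$ above level $\beta$ with height
$\lceil k/2\rceil+1$; its root has index at most $k-r$. A $k$-tree is
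\emph{padded} if it has this framed base at address $0^r$ and all its other
nodes have index greater than $\beta$. Every padded tree is valid. Indeed the
base is read first, and afterwards $y_i\le2^k+1<M^2\le y_{i-1}^2$ for all
$i>\beta$.

Let $L=k-3\beta-5$ and $J=\{\beta+3,\dots,L\}$. For $i\in J$ put
$m_i=2^{L-i}$, and let
\[
\Lambda=\prod_{i\in J}\{0,\dots,m_i\},\qquad
|\Lambda|\ge2^{\binom{|J|}{2}}=2^{k^2/2-O(k\log k)} .
\]

\begin{definition}[Reader, writer, cell]
A \emph{reader} of level $i\in J$ has three nodes, of indices $\beta+1$,
$\beta+2$, $i+1$ in postorder. When it is \emph{off}, the first two are the
children of the third. When it is \emph{on}, the three form a path of low
edges. A \emph{writer} of level $i$ is a leaf, of index $i+1$ when off and
of index $i$ when on.

Let $d\in\Lambda$, and let $e\in\mathbb Z^J$ satisfy $|e_i|\le m_i$. For each
$i\in J$, take a list of $m_i$ readers of level $i$, the first $d_i$ of them
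on, and a list of $2m_i$ writers of level $i$, the first $m_i+e_i$ of them
on. Frame each list above level $i+1$ with height $L-i+1$. Frame the
resulting $2|J|$ trees above level $L+2$ with height $\beta+1$, putting all
the readers before all the writers. This is the \emph{cell} $C(d,e)$.
\end{definition}

The root of a cell has index $L+\beta+3=k-r$, and all its indices exceed
$\beta$.

\begin{proposition}\label{prop:cells}
Fix addresses $0^r<u_1<\dots<u_c$ of length $r$, in lexicographic order. Let
$T$ be the padded tree with the cell $C(d^t,e^t)$ at $u_t$, in which the
proper ancestors of the base and of the cells have index $k$ minus their
depth. Put $z^0=0$ and $z^t=e^1+\dots+e^t$. Then
\[
W(T)=\prod_{t=1}^c D_t(z^{t-1},z^t)\,Q_t(d^t,z^{t-1}),
\]
for functions $D_t$ and $Q_t$ such that $D_t>0$, $Q_t(0,\cdot)=1$, and the
matrix $\bigl(Q_t(d,z)\bigr)_{d,z\in\Lambda}$ is invertible.
\end{proposition}

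\begin{proof}
Compare the counters with those of the tree whose parameters are all zero.
Switching a reader does not change the sequence of indices in postorder.
Switching on a writer of level $i$ adds one to $y_i$ from then on, and
changes no other counter. So the counters are shifted by $z^{t-1}$ between
the writers of cell $t-1$ and those of cell $t$, and by $z^c$ after the last
writer. Among the writers of cell $t$, the shift is a function of
$(z^{t-1},z^t)$.

Suppose first that all readers are off. Each factor $w(v)$ is positive and
involves the counters at a single time. It is therefore a function of one
pair $(z^{t-1},z^t)$. Grouping the factors defines the $D_t$.

Switching on a reader of level $i$ in cell $t$ changes only the factors of
its last two nodes. They were $y_{\beta+1}^2-y_{\beta+2}$ and $1$, and they
become $y_{\beta+1}-1$ and $y_i-1$. No writer affects $y_{\beta+1}$ or
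$y_{\beta+2}$. So the weight is multiplied by a fixed polynomial of degree
exactly one in $z_i^{t-1}$. Thus $Q_t(d,z)=\prod_{i\in J}q_{t,i,d_i}(z_i)$,
where $q_{t,i,a}$ has degree exactly $a$ and $q_{t,i,0}=1$. Polynomials of
degrees $0,\dots,m_i$ are linearly independent on $\{0,\dots,m_i\}$. Hence
$Q_t$ is a Kronecker product of invertible matrices. \Qed
\end{proof}

\subsubsection*{Decomposing along an arbitrary hierarchy}
Two cells are enough to handle every hierarchy.

\begin{theorem}\label{thm:half}
The polynomial $P_k$ has a monotone circuit of size $2^{k^2/2+O(k)}$ that
respects a hierarchy. Every circuit for $P_k$ that respects some hierarchy,
monotone or not, has size at least $2^{k^2/2-O(k\log k)}$.
\end{theorem}

\begin{proof}
In the graph of Proposition~\ref{prop:graph}, replace the summary by all the
counters. They take at most $\prod_i(2^{k-i}+1)=2^{k^2/2+O(k)}$ values. The
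factor $w(v)$ is known when the high slot of $v$ is decided; note that if
its low slot is empty, no node has been finished since $v$ was created.
Multiply by $w(v)$ on that edge and sum over paths as before. Variables are
introduced in lexicographic order of their addresses. So the circuit
respects the hierarchy formed by the initial segments of this order and the
singletons.

For the lower bound, let $s$ be the size and $V$ a set of the hierarchy with
at least two elements. Arrange the coefficients of $P_k$ in a matrix, with
rows indexed by the monomials on $V$ and columns by the monomials outside
$V$. By Proposition~\ref{prop:rank}, its rank is at most $s+1$.

For each address $u\ne0^r$ of length $r$, the \emph{zone} rooted at $u$ is
the set of addresses in $A_u$ of length at most $k-\beta-1$. There are
$2^r-1\ge3k^2$ zones. Descending the hierarchy, choose $V$ so that it
contains between one third and two thirds of their roots. Call a zone
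\emph{mixed} if it meets both $V$ and its complement.

\emph{Case 1: fewer than $k^2$ zones are mixed.} Then some zone lies inside
$V$ and some zone lies outside. Place $C(0,z)$ in the leftmost of these two
and $C(d,0)$ in the other, for $z,d\in\Lambda$. A cell stays within its
zone, because its indices exceed $\beta$. By Proposition~\ref{prop:cells}
the weights are $D_1(0,z)D_2(z,z)Q_2(d,z)$. They form an invertible submatrix
of order $|\Lambda|$.

\emph{Case 2: at least $k^2$ zones are mixed.} In each of $k^2$ mixed zones,
choose a parent and a child on opposite sides of $V$. Consider the monomials
made of the framed base, its ancestors, the proper ancestors of the chosen
parents, and an arbitrary subset of the $2k^2$ chosen addresses. Outside the
framed base, each address $u$ gets index $k-|u|>\beta$. Such a monomial has
coefficient zero if some chosen child occurs without its parent. Otherwise
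it encodes a padded tree and has a positive coefficient.

We obtain a submatrix whose rows and columns are indexed by the presence
vectors $x,x'\in\{0,1\}^{k^2}$. An entry is nonzero exactly when
$x_t\ge x_t'$ for the pairs with their parent in $V$, and $x_t\le x_t'$ for
the other pairs. This relation is a partial order. In a linear extension of
it, the submatrix is triangular with nonzero diagonal, so its rank is
$2^{k^2}$.

In both cases $s+1\ge2^{k^2/2-O(k\log k)}$. \Qed
\end{proof}

\subsubsection*{Decomposing at the root}
Let $\omega$ be the exponent of matrix multiplication over $\mathbb C$. We
use two classical facts~\cite[Chapter~15]{BCS97}. First, the tensor of the
product of two $N\times N$ matrices has rank at least $N^\omega$. Second,
for each $\varepsilon>0$ this product can be computed with
$O(N^{\omega+\varepsilon})$ operations, in such a way that each nonscalar
multiplication takes a linear form in the first matrix and a linear form in
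the second. The upper bound below is analogous to Valiant's use of matrix
products in parsing~\cite{Valiant75}.

\begin{theorem}\label{thm:omega}
The least size of a circuit for $P_k$ that respects the root hierarchy is
$2^{(\omega/2+o(1))k^2}$.
\end{theorem}

\begin{proof}
\emph{Upper bound.}
A \emph{profile} is a vector $p$ with $0\le p_i\le2^{k-i}$ for
$1\le i\le k$, giving a number of nodes for each index. We use matrices
indexed by the $2^{k^2/2+O(k)}$ profiles. Let $Y_i$ be the diagonal matrix
with entries $2+p_1+\dots+p_i$. Let $E_i[p,p']$ be $1$ if $p'$ is $p$ with
one more node of index $i$, and $0$ otherwise. For $i\le k-|u|$, let
$F_{u,i}[p,p']$ be the sum of $X^S\prod_{v\in S}w(v)$ over the $i$-trees $S$
of profile $p'-p$ placed at address $u$. Here the factors $w(v)$ are computed
as if $S$ were preceded by nodes of profile $p$. Then $F_{u,0}=0$, and the
four cases in the definition of $w$ give
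\begin{align*}
F_{u,i}=F_{u,i-1}+X_{u,i}\bigl(&F_{u0,i-1}F_{u1,i-1}+Y_{i-1}F_{u1,i-1}\\
&+F_{u0,i-1}(Y_{i-1}-\mathrm{Id})+Y_{i-1}^2-Y_i\bigr)E_i .
\end{align*}
The polynomial $P_k$ is the sum of the row $p=0$ of $F_{u,k}$, with $u$ the
empty word. There are at most $k2^k$ products $F_{u0,i-1}F_{u1,i-1}$.
Computing them as in the second fact respects the root hierarchy. The other
operations take a number of gates linear in the number of matrix entries.

\emph{Lower bound.}
Choose $0^r<u_1<u_2<u_3<u_4$ of length $r$, with $u_2$ and $u_3$ siblings.
Apply Proposition~\ref{prop:rank} with $V_0=A_{u_2}$ and $V_1=A_{u_3}$, to a
circuit of size $s$. The weights of the trees of
Proposition~\ref{prop:cells} then form a tensor of rank at most $s+1$. Its
three indices are the second cell, the third cell, and the pair formed by
the first and fourth cells.

For $a,a',b,b',c,c'\in\Lambda$, take the four cells
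\[
C(0,a'),\qquad C(d,\,b-a),\qquad C(d',\,c-b'),\qquad C(d'',0).
\]
Multiply the weight by $Q_2^{-1}(a,d)\,Q_3^{-1}(b',d')\,Q_4^{-1}(c',d'')$,
where $Q_t^{-1}$ is the inverse matrix, and sum over $d,d',d''\in\Lambda$.
This applies a linear map to each of the three indices, so it does not
increase the rank. The new indices are $(a,b)$, $(b',c)$ and $(c',a')$.

Since $z^1=a'$, the sum over $d$ vanishes unless $a=a'$. In that case
$z^2=b$, and the sum over $d'$ vanishes unless $b=b'$. In that case $z^3=c$,
and the sum over $d''$ vanishes unless $c=c'$. The entries that remain are
\[
D_2(a,b)\cdot D_3(b',c)\cdot D_1(0,a')D_4(c',c').
\]
Each of these three factors is positive and depends on one index only.
Dividing by them leaves the tensor of the product of two matrices of order
$|\Lambda|$. Hence $s+1\ge|\Lambda|^\omega\ge2^{\omega k^2/2-O(k\log k)}$.
\Qed
\end{proof}

Since $2\le\omega<2.372$~\cite{WXXZ24}, the optimal constant for
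decompositions at the root lies between $1$ and $1.186$. The bound
$\omega\le9/4$ announced in~\cite{OpenAI26} would bring the upper end down
to $9/8$.

\medskip
\emph{To conclude, the exponent $k^2$ in the method of spines is intrinsic
in each of the three circuit models studied here, and we have determined its
constant in each. Two questions remain. For monotone circuits that compute
the weights but respect no hierarchy, our results only place the constant
between $1/8$ and $1/2$. We also do not know whether the number of valid
$k$-trees of a given size can be computed in time $2^{O(k)}$, as the number
of \BDDs\ can.}

\end{document}
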